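# Ackermann-Type Lower Bounds for Logistic and Linear Regression in Binary Classification with Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study logistic regression, and linear regression applied to class labels, when the predictors are all products of at most $d$ independent symmetric binary factors. Suppose that a linear rule in these predictors determines the label, which is then flipped with probability $\Delta$. A theorem of Diakonikolas and Kane implies that the approximation risk of logistic regression tends to zero with $\Delta$, uniformly in the dimension. We prove that the worst-case convergence is extremely slow. The risk is at least a negative power of $\log(1/\Delta)$ for $d=2$ and at least $2^{-O(\log^*(1/\Delta))}$ for $d=3$, and each further order of interaction adds one level of the inverse Ackermann hierarchy. The same bounds, with the sample size $n$ in place of $1/\Delta$, hold for the logistic Lasso with $p$ predictors and a tuning parameter between $\sqrt{\log p/n}$ and $(\log n)^{-17}$, in correctly specified models with $O(\log n)$ nonzero but unbounded coefficients. For $d\ge3$ we obtain a similar obstruction to variable selection with the quadratic loss. It also follows that the robust Chow theorem has no quasi-polynomial bound in any degree $d\ge2$, and no primitive recursive bound jointly in the degree and the accuracy.

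**Keywords:** Ackermann hierarchy; Chow parameters; misclassification risk; model misspecification; penalized estimation; variable selection

## 1. Introduction

High-dimensional data sets often consist of many discrete factors, such as genetic markers, together with their interactions. Two standard tools for classifying such data are penalized logistic regression and penalized linear regression with the labels used as responses. Neither model is expected to be exactly true. Furmańczyk and Rejchel [1] asked when these methods nevertheless predict well and find the relevant variables. We study how strong a general answer can be when the design is orthonormal and the labels are almost noiseless.

Let $X\in\mathbb R^p$ be a vector of predictors, $Y\in\{-1,1\}$ a label and $\tilde X=(1,X)$. The linear classifier $f_b=b^\top\tilde X$ predicts the label $1$ when $f_b\ge0$. We denote its misclassification risk by $R(b)$ and the Bayes risk by $R_B$. Given a convex loss $\phi$ and $n$ independent copies of $(X,Y)$, put

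$$Q(b)=E\phi(Yf_b),\qquad \hat Q(b)=\frac1n\sum_{i=1}^n\phi(Y_ib^\top\tilde X_i).$$

Let $b_*$ minimize $Q$. The Lasso estimator [2] is

$$\hat b\in\arg\min_b\ \hat Q(b)+\lambda\sum_{j=1}^p|b_j|, \tag{1}$$

where the intercept is not penalized. With $E_D$ denoting expectation over the data, its excess risk is the sum of the estimation risk and the approximation risk:

$$E_DR(\hat b)-R_B=[E_DR(\hat b)-R(b_*)]+[R(b_*)-R_B]. \tag{2}$$

The distance between $\hat b$ and $b_*$ in misspecified models is studied in [1,3,4]. These results are useful provided that $b_*$ itself classifies well and has visible coefficients at the relevant variables. In [1] the approximation risk is bounded by a distance between the true and the fitted regression functions, and variable selection rests on the linearity condition of Li and Duan [5].

The mildest form of misspecification is the model

$$P(Y=1\mid X)=g(\beta^\top\tilde X),\qquad g(u)=\Delta+(1-2\Delta)\,\mathbb I(u\ge0), \tag{3}$$

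with a small $\Delta>0$. For specially chosen designs such noise defeats convex losses [6]. For well-behaved continuous designs the error of logistic regression is bounded by a power of the noise level [7,8].

For independent binary factors the problem is tied to a classical fact. The least squares coefficients of a Boolean function are called its Chow parameters, and they determine a linear or polynomial threshold function uniquely [9,10]. The logistic minimizer $b_*$ depends on the law of the labels only through these parameters. Without interactions, knowing them to quasi-polynomial accuracy in $\varepsilon$ determines the function up to error $\varepsilon$, while polynomial accuracy does not [11,12]. Algorithms avoiding this obstacle are given in [13]. For interactions of order $d$, Diakonikolas and Kane [14] proved that an accuracy independent of the dimension still suffices. They remark that their proof gives a bound of Ackermann type, of level $d+O(1)$, and they expect the true dependence on $\varepsilon$ to be quasi-polynomial for fixed $d$.

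We show that the Ackermann hierarchy belongs to the problem itself. For the design formed by all interactions of order at most $d$ of independent symmetric binary factors, we prove three worst-case results.

- For $d\ge2$, the approximation risk of the logistic or hinge loss in (3) cannot decrease faster than a rate given by the inverse of the $d$-th Ackermann function. The same holds for the excess risk of (1) in sparse logistic models with unbounded coefficients, if $\sqrt{\log p/n}\le\lambda\le(\log n)^{-17}$.
- The accuracy needed in the theorem of [14] is exponentially small in a power of $1/\varepsilon$ for $d=2$, inverse tower for $d=3$, and so on. This disproves the quasi-polynomial prediction for every $d\ge2$.
- For $d\ge3$, a factor can change a noiseless label with probability $\varepsilon$, although all least squares coefficients involving it are as small as the reciprocal of an Ackermann function of level $d-1$.

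Our basic building block is a lexicographic threshold function, whose weights are well known to grow exponentially. Stronger lower bounds on weights appear in [15–17]. They are expressed in the number of variables and concern exact representation, so in terms of $\varepsilon$ they give only quasi-polynomial quantities. For $d=2$ our construction resembles the repeated squaring in Khachiyan's example from semidefinite programming, see [18]. The new ingredient is a composition which, at the price of one degree, iterates an arbitrary lower bound.

Section 2 fixes the setting. Section 3 concerns prediction. It relies on a result about the size of coefficients, which is stated in Section 4. Least squares coefficients are treated in Section 5 and variable selection in Section 6. All proofs are in Appendix A.

## 2. Assumptions and Notation

We use the following notation:

- $Z=(Z_1,\dots,Z_N)$ is the vector of factors and $Z_S=\prod_{i\in S}Z_i$;
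- polynomials on $\{-1,1\}^N$ are multilinear, and $\|q\|_{(e)}$ is the largest absolute value of a coefficient of $q$ at a monomial of degree exactly $e$;
- $|b|_r$ is the $l_r$-norm of $b$, including the intercept;
- a *threshold function of degree $d$* is $h=\operatorname{sign}F$, where $F$ is a polynomial of degree at most $d$ with no zeros on the cube. It has *size at most $s$* if it is defined on at most $s$ variables and $F$ can be chosen with at most $s$ monomials;
- $L_h(q)=E(1-hq)_+$ is the hinge risk of $q$ for the noiseless label $h$;
- $A_1(t)=2t$, and $A_d(t)$ is obtained by applying $A_{d-1}$ to the number $1$ repeatedly, $t$ times. Thus $A_2(t)=2^t$ and $A_3(t)$ is a tower of $t$ twos;
- $\alpha_d(x)=\min\{t\ge1:A_d(t)\ge x\}$. For $x>1$ we have $\alpha_2(x)=\lceil\log_2x\rceil$ and $\alpha_3(x)=\log^*x$;
- for integers $d\ge2$ and $v\ge1$,

$$\mu_d(v)=4\alpha_d(v)+11d,\qquad s_d(v)=3\cdot15^dv+42\mu_d(v)^2. \tag{4}$$

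We always have $\mu_d(v)\ge26$. For fixed $d$, $\mu_d(v)=O(\log v)$ and $s_d(v)=O(v)$.

**Assumption 1.** The vector $Z$ is uniform on $\{-1,1\}^N$ and $X=(Z_S:1\le|S|\le d)$.

Under Assumption 1 the functions $f_b$ are exactly the polynomials of degree at most $d$, and we index the coordinates of $b$ by sets $S$. The predictors are centered, take values $\pm1$ and satisfy $E\tilde X\tilde X^\top=I$. Hence Assumption 1 of [1] holds with the best possible constants. The other two assumptions of [1] are not imposed.

**Assumption 2.** The loss $\phi$ is convex and $\frac12(1-u)_+\le\phi(u)\le2\log(1+e^{-u})$ for all $u$.

Both the logistic and the hinge loss satisfy Assumption 2, because $\log(1+e^{-u})\ge\log2-u/2$.

For a function $\bar h:\{-1,1\}^N\to[-1,1]$, let $\chi_d(\bar h)=(E\bar hZ_S)_{|S|\le d}$ be its vector of Chow parameters. If $E[Y\mid Z]=\bar h$, then $\chi_d(\bar h)$ equals $b_*^{quad}$, the minimizer of $Q$ for the loss $(1-u)^2$. Define

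$$\delta_d(\varepsilon)=\inf\big\{|\chi_d(h)-\chi_d(\bar h)|_2:\ E|h-\bar h|>\varepsilon\big\}. \tag{5}$$

The infimum is over all $N$, all threshold functions $h$ of degree $d$ and all $\bar h$ with values in $[-1,1]$. The main theorem of [14], called the robust Chow theorem, states that

$$\delta_d(\varepsilon)>0\quad\text{for all }d\ge1,\ \varepsilon>0. \tag{6}$$

None of our lower bounds uses (6).

## 3. Predictive Properties of Classifiers

Fix integers $d\ge2$ and $v\ge1$, and write $\mu=\mu_d(v)$. The next two theorems concern one threshold function $h=h_{d,v}$ of degree $d$ and size at most $s_d(v)$, which is provided by Theorem 3. They hold for every $N\ge s_d(v)$, so any number of irrelevant factors may be present. We start with the approximation risk.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $P(Y\ne h(Z)\mid Z)=\Delta$, where $16^{-v}\le\Delta\le16^{-\mu}$. Then $Q$ attains its minimum, and every $b$ with $Q(b)\le\min Q+2^{-\mu-3}$ satisfies*

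$$R(b)-R_B\ge2^{-76\mu}.$$

Take $v=A_d(t)$, so that $\mu=4t+11d$. The approximation risk then stays above $2^{-76\mu}$ while the noise level falls from $16^{-\mu}$ to $16^{-A_d(t)}$.

A penalty has the same effect as label noise, even if the model is correct.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $P(Y\ne h(Z)\mid Z)\le16^{-\mu}$. Let $\lambda_0=\sqrt{\log p/n}$ satisfy $16^{-v}\le\lambda_0\le16^{-\mu}$. Then with probability at least $3/4$, for all $\lambda\in[\lambda_0,16^{-\mu}]$, the minimum in (1) is attained and every minimizer satisfies*

$$R(\hat b)-R_B\ge2^{-75\mu-1}.$$

We now express both results as rates. Let $\rho_d(\Delta)$ be the supremum of $R(b_*)-R_B$ for the logistic loss, taken over all $N$ and all $\beta$ in the model (3).

**Corollary 1.** *Suppose that Assumption 1 holds with a fixed $d\ge2$. There are constants $c_d,C_d>0$ with the following properties.*

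*(a) We have $\rho_d(\Delta)\to0$ as $\Delta\to0$, but for all sufficiently small $\Delta>0$*

$$\rho_d(\Delta)\ge c_d\,2^{-304\,\alpha_d(\log(1/\Delta))}.$$

*(b) For all sufficiently large $n$ and all $N\ge C_d\log n$, there is a logistic regression model with at most $C_d\log n$ nonzero coefficients in which*

$$E_DR(\hat b)-R_B\ge c_d\,2^{-304\,\alpha_d(\log n)}.$$

*This holds for every loss satisfying Assumption 2 and every, possibly data-dependent, $\lambda\in[\sqrt{\log p/n},(\log n)^{-17}]$.*

The bound in (b) is a negative power of $\log n$ for pairwise interactions, and $2^{-O(\log^*n)}$ for triple interactions. The classification problem itself is statistically easy. By the Vapnik–Chervonenkis bound [19], minimizing the empirical misclassification risk over classifiers with $s=C_d\log n$ nonzero coefficients gives excess risk $O(\sqrt{s\log p/n})$.

The true coefficients in (b) grow with $n$, so there is no conflict with oracle inequalities that keep the class probabilities away from zero and one [3]. Our constants are large and have not been optimized. The results limit what can be guaranteed uniformly over models, and they do not describe typical behaviour in samples of moderate size.

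## 4. On the Size of Coefficients

All our lower bounds come from the following theorem. Its first part says that a small surrogate risk can be reached with moderate coefficients. Its second part says that a classifier with a small surrogate risk can be very accurate only if it has an enormous coefficient.

**Theorem 3.** *Let $d\ge2$, $v\ge1$ and $\mu=\mu_d(v)$. There is a threshold function $h=h_{d,v}$ of degree $d$ and size at most $s_d(v)$, with $Eh=0$, such that the following holds under Assumption 1 for every $N\ge s_d(v)$.*

*(a) There is $b^\circ$ with $|b^\circ|_1\le4^\mu$ and $L_h(f_{b^\circ})\le4^{-\mu}$.*

*(b) If a polynomial $q$ of degree at most $d$ satisfies $L_h(q)\le2^{-\mu}$ and $P(hq<0)\le2^{-75\mu}$, then $\|q\|_{(d)}\ge16^v$.*

We describe the idea. The function $h$ is a list of rules of degree $d-1$. Each rule is switched on at random, and the active rule of highest priority gives the label. Suppose that one rule has weight $a$. Its terms of top degree cannot be switched off when the next rule is active, because that would require degree $d+1$. They therefore act as noise of size $a$.

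The hinge loss charges about $a$ for an error caused by this noise, so errors of probability about $1/a$ start to matter. We choose the next rule so that avoiding such rare errors requires a weight much larger than $a$. A list of $t$ rules costs only a factor $2^{-O(t)}$ in probability, but it iterates the growth of weights $t$ times. This is the recursion that defines $A_d$ from $A_{d-1}$.

## 5. On the Least Squares Coefficients

The Lasso with the quadratic loss estimates $b_*^{quad}$. By (6), a sufficiently precise estimate of this vector determines a noiseless classification rule up to error $\varepsilon$. The next theorem shows how precise it may have to be.

**Theorem 4.** *Let $d\ge2$ and $v\ge\mu=\mu_d(v)$, and let $h=h_{d,v}$. There is a function $\bar h$ with values in $[-1,1]$ such that*

$$E|h-\bar h|>2^{-75\mu}\qquad\text{and}\qquad|\chi_d(h)-\chi_d(\bar h)|_2\le2\cdot16^{-v}.$$

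*One can take $\bar h=E[Y\mid Z]$ in a logistic regression model satisfying Assumption 1. In particular, whenever $A_d(t)\ge4t+11d$,*

$$\delta_d\big(2^{-75(4t+11d)}\big)\le2\cdot16^{-A_d(t)}. \tag{7}$$

**Corollary 2.** *There is $c>0$ such that $\delta_2(\varepsilon)\le\exp(-c\,\varepsilon^{-1/300})$ for all small $\varepsilon$. For every fixed $d\ge3$ and all sufficiently small $\varepsilon$,*

$$1/\delta_d(\varepsilon)\ge A_d\big(\lfloor c\log(1/\varepsilon)\rfloor\big).$$

*No primitive recursive function of $(d,k)$ bounds $1/\delta_d(1/k)$ from above.*

Comparing (7) with the growth rate reported in [14] places $1/\delta_d$ at level $d$ of the hierarchy, up to an additive constant in the level. We do not determine that constant.

## 6. Variable Selection Properties of Estimators

Let $Y=h(Z)$ for a threshold function $h$ of degree $d$. Let $h^{(i)}$ be $h$ with the sign of the $i$-th factor reversed. We measure the importance of this factor by its influence $I_i$, and its visibility to least squares by $B_i$:

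$$I_i=P(h\ne h^{(i)}),\qquad B_i=\Big(\sum_{S\ni i}(b_*^{quad})_S^2\Big)^{1/2}.$$

We have $|\chi_d(h)-\chi_d(h^{(i)})|_2=2B_i$. Hence $I_i=0$ implies $B_i=0$, while $I_i>\varepsilon$ implies $B_i\ge\delta_d(2\varepsilon)/2>0$ by (6). At the population level the quadratic loss therefore finds exactly the relevant factors, with no linearity condition. However, the signal can be far too weak to use.

**Theorem 5.** *Let $d\ge3$ and $v\ge\mu=\mu_{d-1}(v)$. There is a threshold function of degree $d$, defined on at most $s_{d-1}(v)+d(4v+1)+2$ factors, such that under Assumption 1*

$$I_1\ge2^{-76\mu}\qquad\text{and}\qquad B_1\le2\cdot16^{-v}.$$

Theorem 5 also shows that the instability of Section 5 persists, with the loss of one level, when both functions in (5) must be threshold functions. Its consequence for the Lasso is as follows.

**Corollary 3.** *Suppose that Assumption 1 holds with a fixed $d\ge3$. There are constants $K,c_d,C_d>0$ with the following property. Let $n$ be sufficiently large, $N\ge C_d\log n$ and $n\ge C_d(\log n)^{2d}\log p$. Then there is a threshold function $h$ of degree $d$, depending on at most $C_d\log n$ factors, with*

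$$I_1\ge c_d\,2^{-304\,\alpha_{d-1}(\log n)},$$

*such that for $Y=h(Z)$ the following holds with probability at least $1-1/p$. For every $\lambda\ge K\sqrt{\log p/n}$, the estimator (1) with the quadratic loss selects no predictor involving $Z_1$.*

Under the linearity condition, misspecification multiplies all true coefficients by one scalar, and [1] discusses the resulting increase in the required sample size. With interactions the loss of signal can be of a different order. For $d=4$, a factor with influence at least $2^{-O(\log^*n)}$ can be missed entirely. We do not know whether Theorem 5 has an analogue with exponentially small $B_1$ for $d=2$.

## Appendix A. Proofs and Auxiliary Results

Theorem 3 is proved in Appendix A.2, independently of the other parts of the appendix.

### Appendix A.1. Results from Section 3

**Lemma A1.** *Suppose that Assumptions 1 and 2 hold and that $P(Y\ne h\mid Z)\le16^{-\mu}$. Then $Q(2\mu b^\circ)\le10\mu4^{-\mu}$. Moreover, for every $b$,*

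$$L_h(f_b)\le2E(1-Yf_b)_+\le4Q(b),\qquad R(b)-R_B\ge\tfrac12P(hf_b<0).$$

**Proof.** The logistic loss is decreasing and 1-Lipschitz, so

$$\log(1+e^{-2\mu u})\le e^{-2\mu}+2\mu(1-u)_+.$$

Also $|f_{b^\circ}|\le4^\mu$. Separating the events $Y=h$ and $Y\ne h$, we get

$$Q(2\mu b^\circ)\le2\big[e^{-2\mu}+2\mu4^{-\mu}+16^{-\mu}(1+2\mu4^\mu)\big]\le10\mu4^{-\mu}.$$

The remaining inequalities follow from Assumption 2 and $P(Y=h\mid Z)\ge3/4$. $\square$

**Proof of Theorem 1.** Each label has conditional probability at least $\Delta$, and $b_S=Ef_bZ_S$. Therefore

$$Q(b)\ge\Delta E[\phi(f_b)+\phi(-f_b)]\ge\frac\Delta2E|f_b|\ge\frac\Delta2|b|_\infty. \tag{A1}$$

In particular, the minimum is attained. By Lemma A1, $\min Q\le10\mu4^{-\mu}\le2^{-\mu-3}$. Thus every $b$ in the statement has $Q(b)\le2^{-\mu-2}$. Lemma A1 gives $L_h(f_b)\le2^{-\mu}$, and (A1) gives $|b|_\infty<1/\Delta\le16^v$. By Theorem 3(b),

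$$P(hf_b<0)>2^{-75\mu}. \tag{A2}$$

The last inequality of Lemma A1 completes the proof. $\square$

**Proof of Theorem 2.** Put $\tau=102\mu4^{-\mu}$ and $B=2\tau/\lambda_0$. Let $L(b)=E(1-Yf_b)_+$, let $\hat L$ be its empirical version, and set

$$V=\sup_{|b|_1\le B}\,[L(b)-\hat L(b)].$$

Taking $b=0$ shows that $V\ge0$. Symmetrization, contraction and the Rademacher bound for $l_1$-balls ([19], Chapter 26) give

$$EV\le2B\sqrt{2\log(2p+2)/n}\le4B\lambda_0=8\tau.$$

By the Markov inequality and Lemma A1, each of the events $\{V\le80\tau\}$ and $\{\hat Q(2\mu b^\circ)\le100\mu4^{-\mu}\}$ has probability at least $0.9$. We have $Eh=0$ and $n\ge256^\mu$, so by the Chebyshev inequality both classes have empirical frequency at least $1/4$ with probability at least $0.95$. We work on the intersection of these three events, which has probability at least $3/4$ and does not depend on $\lambda$.

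Both classes are present, so the objective in (1) is coercive and has a minimizer. Comparing any minimizer with $2\mu b^\circ$ yields

$$\hat Q(\hat b)+\lambda\sum_{S\neq\emptyset}|\hat b_S|\le100\mu4^{-\mu}+16^{-\mu}\cdot2\mu4^\mu=\tau.$$

Hence $\hat L(\hat b)\le2\tau<1/4$. If $|\hat b_\emptyset|\ge\sum_{S\ne\emptyset}|\hat b_S|$, then $f_{\hat b}$ is everywhere nonnegative or everywhere nonpositive, which would give $\hat L(\hat b)\ge1/4$. It follows that

$$|\hat b|_1\le2\tau/\lambda\le B<16^v.$$

By Lemma A1,

$$L_h(f_{\hat b})\le2[\hat L(\hat b)+V]\le164\tau\le2^{-\mu},$$

where the last step uses $\mu\ge26$. Theorem 3(b) and Lemma A1 give the claim. $\square$

**Proof of Corollary 1.** (a) Consider any model (3). Its Bayes rule $h$ is a threshold function of degree $d$, since a small increase of the intercept removes the zeros of $\beta^\top\tilde X$. The logistic minimizer exists by (A1), and its score equations are

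$$\chi_d\big(\tanh(f_{b_*}/2)\big)=(1-2\Delta)\chi_d(h). \tag{A3}$$

By the Bessel inequality, $|\chi_d(h)|_2\le1$. So if $2\Delta<\delta_d(\varepsilon)$, then $E|h-\tanh(f_{b_*}/2)|\le\varepsilon$. The integrand is at least one wherever the classifier disagrees with $h$. Thus $\rho_d(\Delta)\le\varepsilon$, and (6) gives the convergence.

For the lower bound take $v=\lceil\log(1/\Delta)\rceil$. Then $16^{-v}\le\Delta$. Also $\Delta\le16^{-\mu}$ for small $\Delta$, because $\mu=O(\log v)$. Theorem 1 and (4) give the claim.

(b) Take $v=\lceil\log n\rceil$ and write $h_{d,v}=\operatorname{sign}F$, where $F$ has at most $s_d(v)=O(\log n)$ monomials. For large $c$ the logistic model $P(Y=1\mid Z)=1/(1+e^{-cF})$ satisfies the condition of Theorem 2. We have $16^{-v}\le1/n\le\lambda_0$. Since $\alpha_d(v)\le\log_2v+1$, for large $n$ we also have

$$16^{-\mu}\ge16^{-11d}(2v)^{-16}\ge(\log n)^{-17}.$$

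Theorem 2 now gives $E_DR(\hat b)-R_B\ge\frac34\cdot2^{-75\mu-1}\ge2^{-76\mu}$. $\square$

### Appendix A.2. Results from Section 4

All underlying variables in this part are independent uniform signs. Let $e,k,w$ be positive integers. A threshold function $h$ of degree $e$ is an *$(e,k,w)$-amplifier* if every polynomial $q$ of degree at most $e$ in its variables satisfies

$$L_h(q)\le2^{-k}\quad\Longrightarrow\quad\|q\|_{(e)}\ge2^w.$$

A *selector of length $m$* is the vector $\xi=(\xi_0,\dots,\xi_m)$ built from $2m+1$ signs by

$$\xi_0=u_0,\qquad\xi_j=(u_j+u_j')/2,\quad j=1,\dots,m.$$

Let $J=J(\xi)$ be the largest $j$ with $\xi_j\ne0$. Each possible value of $\xi$ has probability at least $4^{-m}/2$, and $E[u_j\mid\xi]=E[u_j'\mid\xi]=\xi_j$.

**Lemma A2.** *Let $\xi$ be a selector of length $r\ge1$, and let $\pi$ be the product of $e-1$ further signs. Then $\ell_{e,r}=\pi\xi_J$ is a threshold function of degree $e$ and size at most $2r+e$. If $\deg q\le e$ and $\ell_{e,r}\,q\ge1/2$ everywhere, then $\|q\|_{(e)}\ge2^{r-2}$. In particular, $\ell_{1,w+2}$ is a $(1,2w+6,w)$-amplifier of size at most $7w$.*

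**Proof.** We have $\ell_{e,r}=\operatorname{sign}(\pi\sum_j2^j\xi_j)$. The function $E[\pi q\mid\xi]$ is affine in $\xi$. Write it as $c+\sum_jc_j\xi_j$. For $j\ge1$, $c_j$ is a sum of two coefficients of $q$ of degree $e$.

Averaging the assumed inequality over the selector values $\xi$ and $-\xi$ gives $\xi_J\sum_jc_j\xi_j\ge1/2$. At $\xi=(-1,\dots,-1,1,0,\dots,0)$ this reads

$$c_j\ge\tfrac12+c_0+\dots+c_{j-1}.$$

Hence $c_r\ge2^{r-1}$ and $\|q\|_{(e)}\ge2^{r-2}$.

The function $\ell_{1,w+2}$ has $2w+5$ variables. So a hinge risk of at most $2^{-2w-6}$ forces $\ell_{1,w+2}\,q\ge1/2$ at every point. $\square$

We now define the composition. Let $d\ge2$, and let $h_1,\dots,h_m$ be threshold functions of degree $d-1$ on disjoint blocks of variables $y_1,\dots,y_m$. Let $h_0$ be the product of the $d-1$ variables in a new block $y_0$. With a new selector of length $m$, the *chain* of $h_1,\dots,h_m$ is

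$$h=\xi_J\,h_J(y_J).$$

If $h_j=\operatorname{sign}F_j$, then $h=\operatorname{sign}\sum_jD_j\xi_jF_j$ for a sufficiently fast increasing positive sequence $D_j$. So $h$ is a threshold function of degree $d$. It is odd in the selector, so $Eh=0$.

If the sizes of $h_1,\dots,h_m$ sum to $s$, then the chain needs at most $s+2m+d$ variables and $2s+1$ monomials. In all our applications each of the blocks $y_1,\dots,y_m$ has more than $d$ variables. The chain then has size at most $3s$.

Let $q$ be any polynomial of degree at most $d$ in the variables of the chain and possibly further ones. Denote all variables outside the selector by $y$. For a possible value $x$ of the selector put

$$q_x(y)=\tfrac12\big(E[q\mid\xi=x,y]-E[q\mid\xi=-x,y]\big).$$

Monomials containing no selector variable cancel, so $\deg q_x\le d-1$. For $|S|=d-1$, let $c_S(x)$ be the coefficient of the monomial $y_S$ in $q_x$. Only monomials of $q$ with exactly one selector variable contribute to it. Consequently,

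$$c_S(x)\text{ is linear in }x,\qquad|c_S(x)|\le(2m+1)\|q\|_{(d)}\le2^{m+1}\|q\|_{(d)}. \tag{A4}$$

Since $P(\xi=\pm x)\ge4^{-m}$, the Jensen inequality gives, for $j=J(x)$,

$$E(1-x_jh_jq_x)_+\le E[(1-hq)_+\mid\xi=\pm x]\le4^mL_h(q). \tag{A5}$$

We define the weight that $q$ gives to the $j$-th rule as

$$a_j=\max\{|c_S(x)|:\ J(x)=j,\ |S|=d-1,\ S\text{ contained in the block }y_j\}.$$

The next lemma is the key step.

**Lemma A3.** *In the above setting the following statements hold.*

*(i) If $L_h(q)\le4^{-m}/2$, then $a_0\ge1/2$.*

*(ii) If $j\ge1$ and $a_{j-1}>0$, then there is a polynomial $q^{(j)}$ of degree at most $d-1$ in $y_j$ such that*

$$\|q^{(j)}\|_{(d-1)}\le\frac{a_j}{a_{j-1}},\qquad L_{h_j}(q^{(j)})\le\frac{2\cdot4^mL_h(q)}{a_{j-1}}.$$

*(iii) Suppose in addition that $P(hq<0)\le9^{-d}\,2^{-2m-5-N_j}$, where $N_j$ is the number of variables in $y_j$. Then the polynomial in (ii) satisfies $h_jq^{(j)}\ge1/2$ everywhere.*

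**Proof.** (i) Apply (A5) with $x=(1,0,\dots,0)$. It gives $E[h_0q_x]\ge1/2$, and this expectation is the coefficient of the monomial $h_0$ in $q_x$.

(ii) Choose $x'$ and $S$ attaining $a_{j-1}$. Replace the $j$-th coordinate of $x'$, which is zero, by $1$ or by $-1$. Both resulting vectors have $J=j$. By linearity of $c_S$, one of them, say $x$, has $|c_S(x)|\ge a_{j-1}$. Put

$$q^{(j)}=x_jE[q_x\mid y_j]/a_{j-1}.$$

The bound on its coefficients follows from the definition of $a_j$.

The set $S$ is disjoint from the block $y_j$, and $\deg q_x\le|S|$. Hence $E[y_Sq_x\mid y_j]=c_S(x)$, and therefore

$$E[\,|q_x|\mid y_j]\ge a_{j-1}\quad\text{for every value of }y_j. \tag{A6}$$

Since $2(1-z)_+\ge|z|-z$ for all real $z$,

$$2E[(1-x_jh_jq_x)_+\mid y_j]\ge a_{j-1}\big(1-h_jq^{(j)}\big).$$

The left side is nonnegative, so the right side may be replaced by its positive part. Taking expectations and using (A5) proves (ii).

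(iii) Condition on a value of $y_j$ and on one of the events $\xi=x$, $\xi=-x$. The conditioning event has probability at least $2^{-2m-1-N_j}$. On it $h$ is constant, and $V=hq$ is a polynomial of degree at most $d$ in independent signs. Here we substitute $u_i'=-u_i$ whenever $x_i=0$. The conditional probability of $V<0$ is at most $9^{-d}/16$.

The Bonami inequality $\|V\|_4\le3^{d/2}\|V\|_2$ ([20], Chapter 9) and the Hölder inequality give $\|V\|_2\le3^d\|V\|_1$. By the Schwarz inequality, the conditional mean of the negative part of $V$ is at most $\|V\|_1/4$. Thus the conditional mean of $V$ is at least $\|V\|_1/2$. Averaging over the two events and using (A6), we obtain

$$a_{j-1}h_jq^{(j)}=E[hq\mid\xi=\pm x,y_j]\ge\tfrac12E[\,|q|\mid\xi=\pm x,y_j]\ge\tfrac12E[\,|q_x|\mid y_j]\ge\tfrac12a_{j-1}.\qquad\square$$

A *ladder of degree $d-1$* is a sequence $h_1,\dots,h_m$ on disjoint blocks, where $h_j$ is a $(d-1,k_j,w_j)$-amplifier and

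$$k_j\le k_1+W_{j-1},\qquad W_j=w_1+\dots+w_j,\quad W_0=0.$$

**Lemma A4.** *The chain of a ladder of degree $d-1$ is a $(d,\ k_1+2m+2,\ W_m-m-2)$-amplifier, provided that $W_m>m+2$.*

**Proof.** Let $L_h(q)\le2^{-k_1-2m-2}$. We show by induction that $a_j\ge2^{W_j-1}$. For $j=0$ this is Lemma A3(i). If it holds for $j-1$, then Lemma A3(ii) gives

$$L_{h_j}(q^{(j)})\le2^{-k_1-W_{j-1}}\le2^{-k_j}.$$

Since $h_j$ is an amplifier, $a_j\ge2^{w_j}a_{j-1}$. Finally, (A4) gives $\|q\|_{(d)}\ge2^{-m-1}a_m\ge2^{W_m-m-2}$. $\square$

**Lemma A5.** *Let $d\ge2$, $t\ge1$ and $1\le v\le A_d(t)$ be integers. There is a ladder of degree $d-1$ whose sizes sum to at most $15^dv$ and which satisfies*

$$k_1+2m+2\le4t+11d,\qquad W_m\ge4v+m+2. \tag{A7}$$

*Its chain is a $(d,4t+11d,4v)$-amplifier of size at most $3\cdot15^dv$.*

**Proof.** The last claim follows from (A7) and Lemma A4. We construct the ladder by induction on $d$.

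Let $d=2$. We may take the smallest admissible $t$, so that $v\le2^t\le2v$. Put $m=2t+6$ and

$$(w_1,\dots,w_m)=(1,1,2,2,4,4,\dots,2^{t+2},2^{t+2}).$$

Take $h_j=\ell_{1,w_j+2}$, so that $k_j=2w_j+6$ and $k_1=8$ by Lemma A2. This is a ladder, because $W_{j-1}\ge2w_j-2$. We have

$$k_1+2m+2=4t+22,\qquad W_m=2^{t+4}-2\ge4v+m+2.$$

The sizes sum to at most $7W_m\le224v\le15^2v$.

Let $d\ge3$. Put $t_1=1$ and $t_{j+1}=\min\{A_{d-1}(t_j),v\}$. Let $m$ be the smallest integer $m\ge2$ with $t_m=v$. Since $v\le A_d(t)$, we have $m\le t+1$. Also $t_{m+1}=v$. By the induction hypothesis, for $j\le m$ we can choose an amplifier $h_j$ with parameters

$$\big(d-1,\ 4t_j+11(d-1),\ 4t_{j+1}\big)$$

and size at most $3\cdot15^{d-1}t_{j+1}$. This is a ladder, because $k_j-k_1\le4t_j=w_{j-1}$ for $j\ge2$. Moreover,

$$k_1+2m+2\le2t+11d-3,\qquad W_m\ge4v+4(m-1)\ge4v+m+2.$$

The terms $t_j$ that are smaller than $v$ grow at least geometrically with ratio two. Hence $t_2+\dots+t_{m+1}\le4v$, and the sizes sum to at most $12\cdot15^{d-1}v\le15^dv$. $\square$

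**Proof of Theorem 3.** Take the ladder $h_1,\dots,h_m$ from Lemma A5 with $t=\alpha_d(v)$. Put

$$M=m+1,\qquad K=24\mu,\qquad r=K+k_1+3.$$

By (A7), $k_1+2M\le\mu$.

For a threshold function $h'=\operatorname{sign}F$ of degree $d-1$, define its *gated version* as follows. Take $K$ new signs, and let $G$ be the number of them equal to $1$. The gated version equals $1$ if $G\ge1$, and equals $h'$ if $G=0$. It is the sign of $DG+F$ for large $D$. So it has degree $d-1$, and its size is larger by at most $K+1$.

Let $h$ be the chain of the gated versions of the $M$ functions

$$\ell_{d-1,r},\ h_1,\ \dots,\ h_m,$$

in this order. Their sizes sum to at most

$$15^dv+(2r+d-1)+M(K+1)\le15^dv+14\mu^2.$$

Hence $h$ has size at most $s_d(v)$.

(a) Let $G_j$ be the count of gates in the $j$-th block, and put

$$f_{b^\circ}=\xi_0h_0+\sum_{j=1}^M5^j\xi_jG_j.$$

This polynomial has degree at most $d$, because $d\ge2$. Since $M\le\mu/2$ and $\mu\ge26$,

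$$1+|b^\circ|_1\le2+K(5^{M+1}-5)/4\le30\mu\,5^{\mu/2}\le4^\mu.$$

If $J=0$, then $hf_{b^\circ}=1$. If $J=j\ge1$ and $G_j\ge K/4$, then $h=\xi_j$ and

$$hf_{b^\circ}\ge5^jK/4-1-K(5^j-5)/4\ge1.$$

By the Hoeffding inequality, the remaining event has probability at most $e^{-K/8}=e^{-3\mu}\le16^{-\mu}$. The hinge loss never exceeds $1+|b^\circ|_1\le4^\mu$, so $L_h(f_{b^\circ})\le4^{-\mu}$.

(b) We apply Lemma A3 to this chain of length $M$. We have $2\cdot4^ML_h(q)\le2^{2M+1-\mu}\le1$, so $a_0\ge1/2$.

We will use the following observation. If all gates are set to $-1$ in a polynomial of degree at most $d-1$, then the coefficients of degree $d-1$ in the remaining variables do not change.

The first block has $N_1=K+2r+d-1$ variables, and

$$2M+5+N_1+d\log_29=72\mu+(2M+2k_1)+(10+d+d\log_29)\le75\mu.$$

So Lemma A3(iii) applies with $j=1$. Setting the gates to $-1$ and using Lemma A2, we get $\|q^{(1)}\|_{(d-1)}\ge2^{r-2}$. Therefore $a_1\ge2^{r-3}=2^{K+k_1}$.

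Suppose that $a_j\ge2^{K+k_1+W_{j-1}}$ for some $1\le j\le m$. The block $j+1$ carries the gated version of $h_j$. By Lemma A3(ii), the hinge risk of $q^{(j+1)}$ for this function is at most $1/a_j$. All gates equal $-1$ with probability $2^{-K}$. So the corresponding restriction of $q^{(j+1)}$ has hinge risk for $h_j$ at most

$$2^K/a_j\le2^{-k_1-W_{j-1}}\le2^{-k_j}.$$

Since $h_j$ is an amplifier, $a_{j+1}\ge2^{w_j}a_j\ge2^{K+k_1+W_j}$.

By induction, $a_M\ge2^{W_m}$. Now (A4) and (A7) give

$$\|q\|_{(d)}\ge2^{-M-1}a_M\ge2^{W_m-m-2}\ge16^v.\qquad\square$$

### Appendix A.3. Results from Section 5

**Proof of Theorem 4.** Apply Theorem 1 with the logistic loss and $\Delta=16^{-v}$. Put $\bar h=\tanh(f_{b_*}/2)$, which is the regression function of the logistic model with parameter $b_*$. By (A3), $|\chi_d(h)-\chi_d(\bar h)|_2\le2\Delta$. By (A2),

$$E|h-\bar h|\ge P(hf_{b_*}<0)>2^{-75\mu}.$$

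Taking $v=A_d(t)$ gives (7). $\square$

**Proof of Corollary 2.** The function $\delta_d$ is nondecreasing. The first two claims follow from (7) with

$$t=\lfloor(\log_2(1/\varepsilon)-825d)/300\rfloor.$$

For the last claim take $t=3$ and $d\ge4$, so that $A_d(3)\ge12+11d$. Then (7) gives $1/\delta_d(2^{-900-825d})\ge A_d(3)$. The function $d\mapsto A_d(3)$ is a version of the Ackermann function and has no primitive recursive upper bound. $\square$

### Appendix A.4. Results from Section 6

**Proof of Theorem 5.** We first match Chow parameters by a clipped polynomial, a device used in [12]. Let $U$ be uniform on $[-2,2]$, and put

$$\phi(u)=E(U-u)_+,\qquad\psi(u)=E\operatorname{sign}(u+U)=\max\{-1,\min\{1,u/2\}\}.$$

Then $\phi(u)=(1-u)/2+u^2/8$ for $|u|\le2$, and $\phi(u)=(-u)_+$ otherwise. This loss satisfies Assumption 2. The lower bound is immediate. The upper bound for $|u|\le2$ follows from

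$$\log(1+e^{-u})=\log2-u/2+\log\cosh(u/2),\qquad\log\cosh(u/2)\ge u^2/8-1/12.$$

Moreover, $\phi'=(\psi-1)/2$.

Let $h=h_{d-1,v}=\operatorname{sign}F$, with $F$ scaled so that $|F|>3$ everywhere. Apply Theorem 1 in degree $d-1$ with this loss, $N=s_{d-1}(v)$ and $\Delta=16^{-v}$. Let $q=f_{b_*}$. The score equations and (A2) give

$$\chi_{d-1}(\psi(q))=(1-2\Delta)\chi_{d-1}(h),\qquad P(hq<0)>2^{-75\mu}. \tag{A8}$$

Put $l=4v+1$. Let $T_1,\dots,T_l$ be the products of the variables in $l$ new disjoint blocks, each of $d$ signs. Define

$$G=2(1+\epsilon)\sum_{i=1}^l2^{-i}T_i.$$

This variable is symmetric and never zero. We choose $\epsilon\in[0,2^{-l}]$ so that $G$ never takes any of the finitely many values of $\pm q$. Continuing the binary expansion couples $G$ with $U$ so that $|G-U|\le2^{2-l}$. Hence the function $\psi_l(u)=E\operatorname{sign}(u+G)$ satisfies $\sup|\psi_l-\psi|\le2^{1-l}=\Delta$.

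Take two more signs, relabel them as $Z_1,Z_2$, and put $z_\pm=(Z_2\pm Z_1)/2$. Exactly one of $z_+,z_-$ is nonzero. The required function is

$$h'=\operatorname{sign}(z_+F+z_-q+G).$$

It is a threshold function of degree $d$ with the stated number of factors.

Reversing $Z_1$ exchanges $z_+$ and $z_-$. Since $|F|>|G|$, it exchanges the values $Z_2h$ and $\operatorname{sign}(Z_2q+G)$. These differ whenever $hq<0$ and $Z_2hG<0$. By (A8) and the symmetry of $G$,

$$I_1\ge\tfrac12P(hq<0)\ge2^{-76\mu}.$$

Now consider a monomial of degree at most $d$ that contains $Z_1$. It cannot contain a whole block of any $T_i$. The function $h'$ depends on these blocks only through their products. So the monomial has zero correlation with $h'$ if it meets any of the blocks.

We may therefore compute $B_1$ after averaging over the blocks, which turns $h'$ into $z_+h+z_-\psi_l(q)$. The part of this function containing $Z_1$ is $Z_1(h-\psi_l(q))/2$. By (A8) and the Bessel inequality,

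$$B_1=\tfrac12\big|\chi_{d-1}(h)-\chi_{d-1}(\psi_l(q))\big|_2\le\tfrac12(2\Delta+\Delta)\le2\cdot16^{-v}.\qquad\square$$

**Proof of Corollary 3.** Apply Theorem 5 with $v=\lceil\log n\rceil$, and write $b_*=b_*^{quad}$. The bound on $I_1$ follows from (4). For large $n$ we have $|(b_*)_S|\le2/n\le\lambda/4$ whenever $1\in S$.

Let $T$ consist of the intercept and the support of $b_*$, and let $s=|T|$. Only products of relevant factors can belong to $T$, so $s=O((\log n)^d)$. Put

$$\hat H=\frac1n\sum_{i=1}^n\tilde X_i\tilde X_i^\top,\qquad\zeta=\frac1n\sum_{i=1}^n\tilde X_i(Y_i-b_*^\top\tilde X_i).$$

The summands in each coordinate of $\zeta$ are centered, have variance at most one and are bounded by $1+\sqrt s$. We use the Bernstein and Hoeffding inequalities with a union bound. For sufficiently large $K$ and $C_d$, with probability at least $1-1/p$,

$$|\zeta|_\infty\le\frac K8\sqrt{\frac{\log p}n}\le\frac\lambda8,\qquad\max_{S,S'}|(\hat H-I)_{SS'}|\le\frac1{24s}.$$

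We work on this event and put $\theta=\hat b-b_*$. Comparing the objective at $\hat b$ and at $b_*$ gives

$$0\le\tfrac14|\theta|_1+|\theta_T|_1-|\theta_{T^c}|_1.$$

So $|\theta|_1\le3s|\theta|_\infty$, and consequently $|(\hat H-I)\theta|_\infty\le|\theta|_\infty/8$.

The optimality conditions say that $\zeta-\hat H\theta=\lambda z/2$, where $|z|_\infty\le1$ and $z_S=\operatorname{sign}\hat b_S$ for every selected predictor. Hence $|\theta|_\infty\le5\lambda/8+|\theta|_\infty/8$, which gives $|\theta|_\infty\le\lambda$. If $1\in S$ and $\hat b_S\ne0$, then

$$|\hat b_S|+\frac\lambda2=\big|(b_*)_S+\zeta_S-((\hat H-I)\theta)_S\big|\le\frac\lambda4+\frac\lambda8+\frac\lambda8=\frac\lambda2,$$

which is a contradiction. $\square$
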